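# FIFO Restore: The Optimal Lifetime of a Tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Restore sampler ends each local exploration, or *tour*, with an exponential clock. We ask which other lifetimes are correct, and whether one of them is best. For Jump Restore with arbitrary local dynamics, a best one exists. It needs one random number per tour and one multiply-add per step, and it leaves the expected cost unchanged. Among all rules that are correct regardless of the local dynamics, it minimizes the contribution of a tour in convex order, for all nonnegative integrands at once. It therefore has the smallest error under every convex loss, the shortest expected parallel running time, and the highest probability of discovering any given region. For invariant local dynamics we determine the largest possible gain. In continuous time we obtain a lifetime that improves on the exponential clock and uses no random numbers.

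## 1 Introduction

Markov chain Monte Carlo renderers estimate pixel integrals by exploring a space of light paths. The Restore sampler of Wang et al. [2021] splits such an exploration into tours. A tour starts from a given distribution, follows a Markov process, and is killed at a rate chosen so that the time spent in a region is proportional to its target probability. Holl et al. [2025] brought this construction to light transport. Their Jump Restore renderer runs tours in parallel and sums their contributions, without estimating a normalization constant.

***The exponential clock and its limitations.*** Holl et al. define the concatenation of tours for arbitrary lifetimes and then specialize to exponential clocks. Their user chooses the local dynamics, the global dynamics and the expected lifetime. The rule that ends a tour is fixed, and to our knowledge it has never been optimized.

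This rule matters. A memoryless clock ends some tours at once and lets others run for a long time. That adds noise to the image and makes parallel threads wait for the longest tour. Fixing or capping the length, however, introduces bias.

***An optimal lifetime.*** For Metropolis–Hastings (MH) local dynamics, the best rule is this:

> Add up the killing rates of the visited states, multiplying the first by a uniform random number. Stop when the sum reaches 1.

For general local dynamics, an affine recursion replaces the sum. We call the rule *FIFO*, because it amounts to serving a queue of tours first in, first out. We prove the following.

1. FIFO has the same expected contributions, expected cost and exit distribution as Jump Restore. The local dynamics need not be reversible or even invariant (Theorem A.1).
2. Every rule that is correct regardless of the local dynamics obeys a conservation law along almost every trajectory (Theorem B.1).
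3. Among these rules, FIFO is optimal for error, parallel time and discovery simultaneously (Theorem B.2 and Corollary B.3).
4. For invariant dynamics, the gain in second moment is at most a factor of 3, and this is attained. The gains in variance and parallel time can be arbitrarily large (Theorems C.1 and C.2).
5. Correctness and the improvement over the exponential clock extend to continuous time, including diffusions (Theorem D.1).

***Outline of this work.*** Section 2 reviews related work and Section 3 recalls Jump Restore. Section 4 defines the competing rules. Section 5 presents FIFO Restore and its properties. The theorems and their proofs are in Appendices A–D.

## 2 Related work

***Restore.*** Wang et al. [2021] introduced the sampler, and McKimm et al. [2022] made its regeneration distribution adaptive. In rendering, Holl et al. have since studied diffusion dynamics [2026a] and Rao–Blackwellization [2026b]. We keep the dynamics and the form of the estimator fixed and vary the lifetime.

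***Queue disciplines.*** Kingman [1962] showed that service in order of arrival minimizes the variance of waiting times, and Vasicek [1977] treated convex costs. We borrow this principle. Restore tours are independent and share no queue, so two further facts are needed: correctness forces a queue structure, and a single tour can compute its own place in that queue.

***Skorokhod embedding.*** A lifetime with prescribed entrance and exit distributions solves a Skorokhod embedding problem. The barrier solution of Root [1969] minimizes the stopping time in convex order [Rost 1976]. Its barrier must be computed from the whole dynamics, and it is optimized for one clock. Explicit solutions built from additive functionals are due to Bertoin and Le Jan [1992] and Last et al. [2014]. Mörters and Redl [2016] proved optimality of such a balancing rule for *concave* costs. Our use of two-sided trajectories is in the spirit of the last two works.

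For invariant dynamics in continuous time, the correctness of our rule also follows from classical time-change theory.

***Reusing a uniform variable.*** Murray and Elliott [2012] and Neal [2020] carry a uniform variable along a chain instead of redrawing it. Jang et al. [2026] use accumulated hazard to reduce the variance of jump counts in discrete diffusion models. Our recursion is a device of the same kind.

## 3 The Jump Restore algorithm

### 3.1 Setting

Let $\pi$ be the target distribution on a standard Borel space $E$. Let $\mu$ be the regeneration distribution, $\zeta$ the transition kernel of the local chain $(X_n)$, and $c>0$. We assume that there are measurable $a,b:E\to[0,\infty)$ with

$$\pi\zeta=a\pi,\qquad c\mu=b\pi,\qquad k:=a+b-1\ge0. \tag{1}$$

If $\pi$ has the unnormalized density $p$ and $\mu$ has the density $u$, then $a=\zeta^*p/p$ and $b=\tilde cu/p$, where $\zeta^*$ is the adjoint of $\zeta$ and $\tilde c=c\int p$. Thus $k$ is the killing rate of Holl et al. [2025]. For invariant dynamics such as MH, $a\equiv1$ and $b=k$. In rendering, tours spawned where $p=0$ end immediately and contribute nothing, so we leave them out.

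We abbreviate $a_n:=a(X_n)$, and likewise for other functions. We also assume that tours end:

$$\sum_{n\ge1}k_n=\infty\quad\text{almost surely if }X_0\sim\pi. \tag{2}$$

Data satisfying (1) and (2) are called an *instance*.

### 3.2 Estimation

A tour $X_0,\dots,X_N$ starts from $X_0\sim\mu$. Jump Restore holds a state $x$ for an exponential time of rate $1+k(x)$. Independently of that time, it then continues with probability $1/(1+k(x))$.

The *contribution* of a tour is

$$T:=\sum_{n=0}^N F_n,\qquad F_n:=F(X_n,\xi_n). \tag{3}$$

The $\xi_n$ are independent standard exponential variables, independent of the tour. The function $F\ge0$ is measurable, with $\int(1+k(x))\operatorname E[F(x,\xi_0)]\,\pi(dx)<\infty$. The estimator of Holl et al. for an integrand $f\ge0$ corresponds to

$$F(x,\xi)=\frac{\xi f(x)}{1+k(x)},\qquad c\operatorname E T=\pi f. \tag{4}$$

Omitting $\xi$ in (4) gives the estimator with expected holding times. The choice $F=1$ gives the cost of the tour, and $F=1_B$ counts its visits to a region $B$.

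### 3.3 Convex order

We write $T\le_{\rm cx}T'$ if $\operatorname E\phi(T)\le\operatorname E\phi(T')$ for all convex $\phi:\mathbb R\to\mathbb R$. For nonnegative variables with the same finite mean, it suffices to check $\phi(y)=(y-t)_+$ for $t\ge0$.

## 4 Lifetime rules

A rule may use more than the rates. We let each instance carry a measurable map $z$ from $E$ to a fixed space of *marks*, such as pixel positions or integrand values. At step $n$ the rule observes $\theta_n:=(a_n,b_n,z_n)$.

**Definition 4.1.** A **rule** is a sequence of measurable functions

$$1\ge s_0(\theta_0)\ge s_1(\theta_0,\theta_1)\ge\dots\ge0.$$

Its tour length satisfies $\operatorname P[N>n\mid X]=s_n(\theta_0,\dots,\theta_n)$. The rule is **correct** on an instance if

$$c\operatorname E\sum_{n=0}^N h(X_n)=\pi\big((1+k)h\big)\quad\text{for all measurable }h\ge0. \tag{5}$$

Correctness says exactly that (4) is unbiased for every $f$. It implies $\operatorname EN=1/c$, so all correct rules have the same expected cost. Jump Restore is the rule $s_n^\circ=\prod_{l=0}^n(1+k_l)^{-1}$, and the superscript $\circ$ will always refer to it.

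**Definition 4.2.** A **black-box rule** for an instance is a rule that is correct on that instance and on all instances with a finite state space. If $a\equiv1$ in the given instance, we require only the finite instances in which $\zeta$ is $\pi$-reversible.

The second sentence admits rules designed for MH chains alone.

## 5 The FIFO Restore algorithm

***Core idea.*** Imagine a continuum of tours that follow the same trajectory but were born at different times. By (1), per unit of target probability, a mass $a(x)$ of tours arrives at $x$ and a mass $b(x)$ is born there. A mass of 1 has to move on, so a mass $k(x)$ has to be removed. Jump Restore removes tours at random. We remove the oldest.

No other tours need to be simulated. Suppose a fraction $R$ of the arriving tours is younger than ours. After the births, the younger tours have mass $a(x)R+b(x)$, and ours survives if this is below 1.

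**Definition 5.1.** The **FIFO rule** draws $U$ uniformly from $[0,1)$ and sets

$$R_0:=Ub_0,\qquad R_n:=a_nR_{n-1}+b_n,\qquad N^\star:=\min\{n:R_n\ge1\}. \tag{6}$$

**Algorithm 1.** One tour of FIFO Restore.

```
sample x from μ and U from Uniform[0,1)
R = U * b(x)
loop
    output x with a holding time from Exp(1 + k(x))
    if R >= 1: return
    sample x from ζ(x, ·)
    R = a(x) * R + b(x)            // for MH: R += k(x)
```

### 5.1 Correctness and optimality

Appendix A shows that FIFO is correct on every instance. Appendix B proves our main result: for every instance, every black-box rule and every contribution (3),

$$T^\star\le_{\rm cx}T. \tag{7}$$

In particular, (7) holds against Jump Restore. It carries over to any number of independent tours. It therefore covers the $L^1$-error, the mean squared error and their relative versions, all of which are sums of convex pixel losses.

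### 5.2 Size of the gain

For invariant dynamics, Appendix C gives the two-sided bound

$$T^\star\le_{\rm cx}T^\circ\le_{\rm cx}G\,T^\star, \tag{8}$$

where $G$ is independent of $T^\star$ and $\operatorname P[G=g]=2^{-g-1}$ for $g=0,1,\dots$. The upper bound is attained. Hence FIFO divides second moments by at most $\operatorname EG^2=3$ and multiplies discovery probabilities by at most 2, and both constants are sharp.

No such limit holds for the variance or the parallel time. For a bounded target density and uniform regeneration, FIFO tours have bounded length, while the longest of $J$ Jump Restore tours grows at least logarithmically in $J$.

***Example.*** Let $a\equiv k\equiv1$. Every FIFO tour visits exactly two states. A Jump Restore tour visits $1+G$ states, and the longest of 32 such tours visits about 6.36 on average.

### 5.3 Continuous time

Let the local dynamics be a Markov process $Y$ with generator $L$, so that $k=L^*p/p+b$. The counterpart of (6) is $\dot R=b(1-R)+kR$ with $R_0=0$. Its solution reaches 1 at

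$$\tau^\star:=\inf\left\{t:\int_0^tk(Y_s)\exp\Big(\int_0^s(b-k)(Y_r)\,dr\Big)ds\ge1\right\}. \tag{9}$$

Appendix D shows that $\tau^\star$ is correct and improves on the exponential clock in convex order. For invariant dynamics, (9) replaces the exponential threshold by its mean. For other dynamics that replacement alone can be biased.

***Example.*** Let $Y_t=Y_0+t$ on $(0,\infty)$, with $u(x)=e^{-x}$, $p(x)=xe^{-x}$ and $c=1$. Then $k\equiv1$, and the constant lifetime 1 does not produce $\pi$. The lifetime (9) solves $e^t-1-t=Y_0$. Its tail is $\exp(1+t-e^t)$, compared with $e^{-t}$ for the exponential clock.

### 5.4 Discussion

The black-box condition cannot be dropped. If $\zeta(x,\cdot)=\pi$ and $c=1$, the constant length $N=1$ is correct, while $N^\star$ is random unless $\mu=\pi$.

Nonnegativity, which holds in rendering, cannot be dropped either. Take unit-speed motion on $\mathbb R/2\mathbb Z$ with $\mu=\pi$ uniform, $k\equiv1$ and $f$ a cosine of period 2. The second moment is about $0.20$ for (9) and $0.09$ for the exponential clock. For reversible dynamics, however, (9) also improves signed integrands (Theorem D.2).

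Algorithm 1 needs only quantities that Jump Restore already evaluates. For diffusions, (9) requires path integrals, whereas the exponential clock can sometimes be simulated exactly by thinning. We report no rendering experiments.

## 6 Conclusion

The lifetime rule is a further degree of freedom in Restore. For Jump Restore it has an optimal black-box choice, and this choice is the same for all targets, local dynamics, nonnegative integrands and convex losses. We leave open whether the upper bound in (8) holds for non-invariant dynamics.

## A Correctness of the FIFO rule

Fix an instance. By disintegration, there is a Markov kernel $\hat\zeta$ with

$$\pi(dx)\zeta(x,dy)=a(y)\pi(dy)\hat\zeta(y,dx).$$

Under a new law $\mathbf P$, let $(X_n)_{n\in\mathbb Z}$ have $X_0\sim\pi$. Given $X_0$, let its future follow $\zeta$ and its past independently follow $\hat\zeta$. We keep $\operatorname P$ and $\operatorname E$ for tours started from $\mu$. For every measurable $H\ge0$, the definition of $\hat\zeta$ gives

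$$\mathbf E\big[H((X_{n+1})_{n\in\mathbb Z})\big]=\mathbf E[a_0H(X)]. \tag{10}$$

Hence almost sure statements remain true when all indices are increased by one. Moreover, $a_j>0$ almost surely for $j\ge1$.

For a rule and $i\le j$, put

$$w_{i,j}:=b_ia_{i+1}\cdots a_j,\qquad W_{i,j}:=\sum_{l=i}^jw_{l,j},\qquad s_{i,j}:=s_{j-i}(\theta_i,\dots,\theta_j),$$

with $W_{j+1,j}:=0$. For $j,m\ge0$, define

$$C_j:=\sum_{i\le j}w_{i,j}s_{i,j},\qquad S_m:=\sum_{i\le0}w_{i,0}s_{i,m}.$$

In the picture of Section 5, $C_j$ is the mass of tours that move on from $X_j$, and $S_m$ is the part of $C_0$ that also moves on from $X_m$. In particular, $S_0=C_0$. We call the rule **conservative** on the instance if $C_0=1$ $\mathbf P$-almost surely.

Let $\Xi\ge0$ be measurable. Using $c\mu=b\pi$ and then applying (10) $n$ times,

$$c\operatorname E\,\Xi(X_0,X_1,\dots)=\mathbf E\big[w_{-n,0}\,\Xi(X_{-n},X_{-n+1},\dots)\big]. \tag{11}$$

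Apply this to $s_{0,n+m}\,\Xi(X_n,X_{n+1},\dots)$ and sum over $n$ to obtain

$$c\operatorname E\sum_{n\ge0}1_{\{N>n+m\}}\Xi(X_n,X_{n+1},\dots)=\mathbf E\big[S_m\,\Xi(X_0,X_1,\dots)\big]. \tag{12}$$

**Theorem A.1.** *A conservative rule is correct, and its exit point $X_N$ has the distribution $k\pi/c$. Jump Restore and FIFO are conservative on every instance.*

*Proof.* For a conservative rule, (12) with $m=0$ gives $c\operatorname E\sum_{n<N}h(X_n)=\pi h$. By the Markov property, $c\operatorname E\sum_{n\le N}h(X_n)=c\mu h+\pi\zeta h$, which is (5). Subtracting the two identities for bounded $h$ gives the exit distribution.

For Jump Restore, let $Q(x,dy):=\zeta(x,dy)/(1+k(y))$ and $\nu:=c\mu/(1+k)$. By (1), $\pi=\nu+\pi Q$, and by (2), $\pi Q^n1\to0$. Thus $\pi=\sum_{n\ge0}\nu Q^n$. Taking total masses gives $c\operatorname EN^\circ=1$, so $\mathbf EC_0^\circ=1$ by (12). With $q:=a/(a+b)$,

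$$C_0^\circ=\sum_{i\le0}(1-q_i)q_{i+1}\cdots q_0=1-\prod_{i\le0}q_i\le1. \tag{13}$$

Hence $C_0^\circ=1$ almost surely. Since $s^\circ\le1$, it follows that $W_{-\infty,0}\ge1$ almost surely.

For a FIFO tour born at time $i$, the recursion (6) has the value $Uw_{i,j}+W_{i+1,j}$ at time $j$. Once it is at least 1 it stays so, because $a+b\ge1$. Therefore

$$w_{i,j}s^\star_{i,j}=\min(W_{i,j},1)-\min(W_{i+1,j},1). \tag{14}$$

Summing over $i$ gives $C_0^\star=\min(W_{-\infty,0},1)=1$. ∎

## B Optimality of the FIFO rule

Correctness on one instance constrains only averages. For black-box rules, it holds trajectory by trajectory.

**Theorem B.1.** *A black-box rule for an instance is conservative on that instance.*

*Proof.* Fix a deterministic sequence $\theta_0,\dots,\theta_n$ of observations from the instance. We claim that

$$\sum_{i=0}^nw_{i,n}s_{i,n}\le1. \tag{15}$$

We construct a test instance on $\{-1,0,\dots,n+1\}$ in which state $i$ has the observation $\theta_i$ for $0\le i\le n$. Put $a_{n+1}:=1$, $b_{n+1}:=0$ and $b_{-1}:=2$, and mark the two extra states arbitrarily. Define

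$$p_{n+1}:=1,\qquad p_{i-1}:=1+a_ip_i,\qquad\zeta'(i-1,i):=a_ip_i/p_{i-1}\qquad(0\le i\le n+1).$$

Send all remaining transition probability to $-1$. Let $\pi'\propto p$, and define $c'$ and $\mu'$ by $c'\mu'=b\pi'$. Then (1) holds with the prescribed values. The state $-1$ is visited infinitely often and has killing rate at least 1, so (2) holds too.

By (5), the expected number of visits to $n+1$ after at least one move is $\pi'(n+1)/c'$. For $0\le i\le n$, the chain begins with $i,i+1,\dots,n+1$ with probability $w_{i,n}\pi'(n+1)/c'$. The tour completes this path with conditional probability $s_{i,n}$. These events are disjoint and each produces such a visit, which proves (15).

If $a\equiv1$, we need a reversible test instance. On the same states, let $\zeta'$ step down with probability $1-\varepsilon$ and up with probability $\varepsilon$, holding when a step is impossible. Let $\pi'$ be its reversible distribution, and again let $c'\mu'=b\pi'$. The path above now has probability $(1-\varepsilon)^{n+1-i}w_{i,n}\pi'(n+1)/c'$. Letting $\varepsilon\to0$ gives (15).

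In the given instance, (15) implies $C_0\le1$. Correctness and (12) give $\mathbf EC_0=c\operatorname EN=1$. Hence $C_0=1$ almost surely. ∎

**Theorem B.2.** *Every conservative rule, and hence every black-box rule, satisfies $T^\star\le_{\rm cx}T$ for all contributions (3). If moreover $\operatorname EN^2=\operatorname E(N^\star)^2<\infty$, the rule agrees with FIFO almost surely.*

*Proof.* Let $\phi$ be convex and nondecreasing on $[0,\infty)$ with $\phi(0)=0$. For $y_0,\dots,y_{m+1}\ge0$ and $y:=y_1+\dots+y_m$, put

$$D_\phi(y_0,\dots,y_{m+1}):=\phi(y_0+y+y_{m+1})-\phi(y_0+y)-\phi(y+y_{m+1})+\phi(y).$$

Convexity gives $D_\phi\ge0$. Telescoping first in $n$ and then in $n'$ shows that

$$\phi(T)=\sum_{n=0}^N\phi(F_n)+\sum_{0\le n<n'\le N}D_\phi(F_n,\dots,F_{n'}).$$

By (5) and (12), every correct rule therefore satisfies

$$c\operatorname E\phi(T)=\mathbf E[(1+k_0)\phi(F_0)]+\sum_{m\ge0}\mathbf E\big[S_m\,D_\phi(F_0,\dots,F_{m+1})\big]. \tag{16}$$

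The rule enters the right-hand side only through the $S_m$.

For a conservative rule, (10) gives $C_m=1$ almost surely for all $m\ge0$. Splitting the sum $C_m$ at $i=0$ yields

$$a_1\cdots a_m\,S_m=1-\sum_{i=1}^mw_{i,m}s_{i,m}\ \ge\ (1-W_{1,m})_+.$$

By (14), FIFO attains equality. As $a_1\cdots a_m>0$ almost surely, we obtain $S_m\ge S_m^\star$. Now (16) gives $\operatorname E\phi(T^\star)\le\operatorname E\phi(T)$. The means agree, so $T^\star\le_{\rm cx}T$.

For uniqueness, take $F=1$ and $\phi(y)=y^2$, so that $D_\phi=2$. Equality of the second moments forces $S_m=S_m^\star$ almost surely for all $m$. Write

$$S_m=b_0s_{0,m}+a_0S'_m,\qquad S_m':=\sum_{i\le-1}w_{i,-1}s_{i,m}.$$

Increasing all indices by one turns $S'_m$ into $S_{m+1}$. By (10), the term $a_0S_m'$ is thus almost surely the same for both rules. Hence $b_0s_{0,m}=b_0s^\star_{0,m}$ $\mathbf P$-almost surely, which means $s_m=s_m^\star$ $\operatorname P$-almost surely. ∎

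**Corollary B.3.** *Run $J$ independent tours. Among black-box rules, FIFO*

1. *minimizes $\operatorname E\,\ell\big(\frac cJ\sum_jT_j-\pi f\big)$ for the estimator (4), for every integrable $f\ge0$ and every convex loss $\ell$;*
2. *minimizes the expected number of states processed by the busiest thread, for every fixed assignment of tours to threads;*
3. *maximizes the probability that some tour visits $B$, for every measurable $B$.*

*Proof.* Replace the tours one at a time and apply Theorem B.2. In (1), and in (2) with $F=1$, the quantity is convex in each contribution. In (3), take $F=1_B$. The indicator of missing $B$ is then $(1-\sum_jT_j)_+$. ∎

## C The gain for invariant dynamics

In this appendix $a\equiv1$, so $b=k$ and $\mathbf P$ is stationary. We have

$$S_m^\circ=\prod_{l=1}^m(1+k_l)^{-1},\qquad S_m^\star=\Big(1-\sum_{l=1}^mk_l\Big)_+. \tag{17}$$

Since $C_0^\circ=1$, (13) also shows that $\sum_{i\le0}k_i=\infty$ almost surely.

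**Theorem C.1.** *The bounds (8) hold for every contribution. There is a reversible instance and a contribution with $T^\star=1$ and $T^\circ$ distributed as $G$.*

*Proof.* Only the upper bound in (8) remains to be shown. The means agree because $\operatorname EG=1$. Fix $\phi(y)=(y-t)_+$ with $t\ge0$, and put $\psi(y):=\operatorname E\phi(Gy)$. We must show $\operatorname E\phi(T^\circ)\le\operatorname E\psi(T^\star)$. In Steps 1 and 2 we assume $k\le1$.

*Step 1: a random threshold.* Continue the recursion (6) forever. For an integer $g\ge0$, let $N_g:=\min\{n:R_n\ge g\}$ and $T^{(g)}:=\sum_{n\le N_g}F_n$. Take $G$ independent of everything else. The computation (14) shows that the rule $N_G$ has

$$S_m=\chi(k_1+\dots+k_m),\qquad\chi(y):=\operatorname E(G-y)_+.$$

It is conservative because $\chi(0)=1$. The function $\chi$ interpolates $2^{-y}$ linearly between integers, so $\chi(y)\ge2^{-y}$. Since $2^k\le1+k$ on $[0,1]$, we get $S_m\ge S_m^\circ$. By (16),

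$$\operatorname E\phi(T^\circ)\le\operatorname E\phi(T^{(G)}).$$

*Step 2: blocks.* For measurable $h\ge0$, we claim that

$$c\operatorname E\,h(X_{N_g},R_{N_g}-g)=\mathbf E\int_0^{k_0}h(X_0,r)\,dr.$$

To see this, apply (11) on each event $\{N_g=n\}$ and substitute $r=Uk_{-n}+k_{-n+1}+\dots+k_0$. As $n$ and $U$ vary, $r$ sweeps out $[0,\infty)$ with Lebesgue measure. The event becomes $g\le r<g+k_0$, which proves the claim.

The right-hand side does not depend on $g$. By the strong Markov property, each block $T_j:=\sum_{n=N_{j-1}}^{N_j}F_n$ is therefore distributed as $T^\star$, and each $F_{N_j}$ as $F_0$. Consecutive blocks share one term. For $g\ge1$, superadditivity and convexity of $\phi$ give

$$\phi(T^{(g)})+\sum_{j=1}^{g-1}\phi(F_{N_j})\le\phi\Big(\sum_{j=1}^gT_j\Big)\le\frac1g\sum_{j=1}^g\phi(gT_j).$$

Hence

$$\operatorname E\phi(T^{(g)})\le\operatorname E\phi(gT^\star)-(g-1)\operatorname E\phi(F_0).$$

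This also holds for $g=0$, because $T^{(0)}=F_0$. Averaging over $G$ cancels the last term and settles the case $k\le1$.

*Step 3: general rates.* Put $\bar k:=\min(k,1)$, and let bars refer to the instance with $\bar c\bar\mu=\bar k\pi$. By (17), this truncation can only increase $S_m^\circ$, and it leaves $S_m^\star$ unchanged. Using (16), the case already proved, and $\phi\le\psi$ (Jensen's inequality), we obtain

$$\begin{aligned}c\operatorname E\phi(T^\circ)&\le\bar c\operatorname E\phi(\bar T^\circ)+\mathbf E[(k_0-\bar k_0)\phi(F_0)]\\&\le\bar c\operatorname E\psi(\bar T^\star)+\mathbf E[(k_0-\bar k_0)\psi(F_0)]=c\operatorname E\psi(T^\star).\end{aligned}$$

*Step 4: equality.* Let $\zeta$ swap the states of $\{0,1\}$, with $\pi$ uniform, $\mu=\delta_0$ and $c=1/2$. Then $k(0)=1$ and $k(1)=0$. A FIFO tour visits state 1 once, and a Jump Restore tour visits it $G$ times. ∎

**Theorem C.2.**

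1. *If $k\ge\kappa>0$, then $N^\star\le\lceil1/\kappa\rceil$, while $\operatorname P[N^\circ>n]\ge\frac\kappa c(1+c)^{-n-1}$.*
2. *Let $\zeta$ be ergodic, fix $\mu$ and an integrable $f\ge0$ in (4), and let $c\to0$. In a suitable coupling with a standard exponential variable $\eta$,*
$$(cN^\star,cT^\star)\to(1,\pi f),\qquad(cN^\circ,cT^\circ)\to(\eta,\eta\,\pi f)\qquad\text{in }L^1.$$
*In particular, FIFO shortens the expected longest of $J$ tours by a factor tending to $1+\frac12+\dots+\frac1J$.*

*Proof.* The bound on $N^\star$ follows from (6). Since $\pi k=c$, two applications of Jensen's inequality give

$$c\operatorname P[N^\circ>n]=\mathbf E\Big[k_0\prod_{l=0}^n(1+k_l)^{-1}\Big]\ge\kappa\,e^{-(n+1)\pi(\log(1+k))}\ge\kappa(1+c)^{-n-1}.$$

For (2), write $k=cv$ with $v=d\mu/d\pi$. Realize $N^\circ$ as the first $n$ with $\sum_{l\le n}\log(1+k_l)\ge\eta$. As $\mu\ll\pi$, the ergodic theorem applies under $\operatorname P$. It shows that the sums of $k_n$, $\log(1+k_n)$ and $cF_n$ over $n\le t/c$ converge almost surely to $t$, $t$ and $t\,\pi f$. For the last two lower bounds, restrict to $\{v\le M\}$ and let $M\to\infty$.

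By monotonicity in $t$, the convergence is locally uniform. The stated limits therefore hold almost surely. The means equal those of the limits, so Scheffé's lemma gives convergence in $L^1$. ∎

## D Continuous time

Let $Y$ be a time-homogeneous Markov process with right-continuous paths in a Polish space. Let $b,k\ge0$ be measurable and locally integrable along $\operatorname P_\pi$-almost every path, with $c\mu=b\pi$. Write $b_t:=b(Y_t)$, $k_t:=k(Y_t)$ and $K_t:=\int_0^tk_s\,ds$. The exponential clock is $\tau^\circ:=\inf\{t:K_t\ge\eta\}$, with $\eta$ independent and standard exponential. Our only further assumption is that this clock is correct:

$$c\operatorname E_\mu\int_0^\infty e^{-K_t}f(Y_t)\,dt=\pi f\quad\text{for all measurable }f\ge0. \tag{18}$$

Let $T^\circ$ and $T^\star$ be the integrals of $f(Y_t)$ up to $\tau^\circ$ and $\tau^\star$.

**Theorem D.1.** *For every nonnegative $f\in L^1(\pi)$, we have $c\operatorname E_\mu T^\star=\pi f$ and $T^\star\le_{\rm cx}T^\circ$.*

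*Proof.* Put

$$m_t:=\exp\int_0^t(b_v-k_v)\,dv,\qquad\Lambda_t:=\int_0^tk_vm_v\,dv,\qquad R_{s,t}:=\frac1{m_t}\int_s^tb_vm_v\,dv.$$

Then $m_t(1-R_{0,t})=1-\Lambda_t$, so $\tau^\star>t$ if and only if $R_{0,t}<1$. Since $m_t\ge e^{-K_t}$,

$$(1-\Lambda_t)_+\le e^{-K_t}. \tag{19}$$

Fix $r\in(0,1]$ and let $H_{s,t}:=(m_t/m_s)(r-R_{s,t})_+$. The function

$$s\mapsto e^{-K_s}H_{s,t}=e^{-\int_0^sb_v\,dv}\Big(rm_t-\int_s^tb_vm_v\,dv\Big)_+$$

is absolutely continuous. Its derivative is $e^{-K_s}b_s(1_{\{R_{s,t}<r\}}-H_{s,t})$ almost everywhere. Integration over $[0,t]$ gives

$$re^{-K_t}+\int_0^te^{-K_s}b_sH_{s,t}\,ds=H_{0,t}+\int_0^te^{-K_s}b_s1_{\{R_{s,t}<r\}}\,ds. \tag{20}$$

By the Markov property, (18) and $b\pi=c\mu$, every path functional $\Xi\ge0$ satisfies

$$\operatorname E_\mu\int_0^\infty e^{-K_s}b_s\,\Xi(Y_{s+\cdot})\,ds=\operatorname E_\mu\Xi(Y).$$

Note that $H_{s,t}$ and $R_{s,t}$ are $H_{0,t-s}$ and $R_{0,t-s}$ evaluated on the path $Y_{s+\cdot}$. Multiply (20) by $cf(Y_t)$, integrate over $t$, and take expectations. The two terms containing $H$ become equal. They are finite by (18) and (19), since $H_{0,t}\le(1-\Lambda_t)_+$. Cancelling them leaves

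$$c\operatorname E_\mu\int_0^\infty f(Y_t)1_{\{R_{0,t}<r\}}\,dt=r\,\pi f. \tag{21}$$

The case $r=1$ is the first claim.

Equation (21) says that the occupation measure of $(Y_s,R_{0,s})$ on $E\times[0,1)$ is $c^{-1}\pi\otimes\mathrm{Leb}$. Moreover, $\tau^\star>s+h$ holds exactly when $\Lambda_h$, evaluated on $Y_{s+\cdot}$, is less than $1-R_{0,s}$. The Markov property therefore gives

$$c\operatorname E_\mu\int_0^\infty1_{\{\tau^\star>s+h\}}\Xi(Y_{s+\cdot})\,ds=\operatorname E_\pi\big[(1-\Lambda_h)_+\,\Xi(Y)\big]. \tag{22}$$

By (18), the same formula holds for $\tau^\circ$ with $e^{-K_h}$ in place of $(1-\Lambda_h)_+$.

Finally, let $\phi$ be convex and $C^2$ with $\phi(0)=\phi'(0)=0$. For either lifetime $\tau$,

$$\phi(T)=\int_0^\infty\!\!\int_0^\infty1_{\{\tau>s+h\}}f(Y_s)f(Y_{s+h})\,\phi''\Big(\int_s^{s+h}f(Y_v)\,dv\Big)\,ds\,dh.$$

Thus (19) and (22) give $\operatorname E_\mu\phi(T^\star)\le\operatorname E_\mu\phi(T^\circ)$. On $[0,\infty)$, every function $(y-t)_+$ with $t\ge0$ is a uniform limit of such $\phi$. ∎

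**Theorem D.2.** *Suppose in addition that $Y$ is a $\pi$-symmetric right process and $b=k>0$. For every real $f$ with $f/k\in L^2(\mu)$,*

$$\tfrac12\operatorname E_\mu(T^\circ)^2\le\operatorname E_\mu(T^\star)^2\le\operatorname E_\mu(T^\circ)^2.$$

*Proof.* By (18), $K_\infty=\infty$ almost surely. The time change $Z_s:=Y_{K^{-1}(s)}$ is a Markov process that is symmetric with respect to $k\pi=c\mu$ [Chen and Fukushima 2012, Section 5.2]. With $g:=f/k$,

$$T^\star=\int_0^1g(Z_s)\,ds,\qquad T^\circ=\int_0^\eta g(Z_s)\,ds.$$

By the spectral theorem, $\operatorname E_\mu[g(Z_s)g(Z_t)]=\int e^{-\gamma|t-s|}\varrho(d\gamma)$ for a finite measure $\varrho$ on $[0,\infty)$. The two second moments are thus the $\varrho$-integrals of $2(\gamma-1+e^{-\gamma})/\gamma^2$ and $2/(1+\gamma)$. The ratio of these functions, extended continuously to $\gamma=0$, is

$$1-\frac{1-(1+\gamma)e^{-\gamma}}{\gamma^2}=1-\frac1{\gamma^2}\int_0^\gamma ve^{-v}\,dv\in\big[\tfrac12,1\big].\qquad∎$$
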